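# The Minimax Regret Profile of Personalized Federated $\mathcal X$-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalized federated $\mathcal X$-armed bandit problem of Li, Song and Honorio, $M$ clients with a nearly common optimum each play $T$ rounds. The known guarantees bound their average regret. We determine how far these can be improved to guarantees for individual clients. We prove lower bounds on the number of clients whose regret exceeds a given level, and we match them with a new algorithm, `PF-MNE`. This gives the minimax $\ell_p$ norm of the clients' regrets, up to logarithmic factors, for every $p\in[1,\infty]$ and all values of the similarity parameters. The answer has infinitely many phases. For a common optimum in dimension $d$, $M\ge T^{d/2}$ and integer $p$, it is
$$1+\sqrt T\,\big(T^{d/2}/M\big)^{\frac1{2p}\left(1-(\frac d{d+2})^p\right)}+M^{-1/p}\,T^{\frac{d+1}{d+2}} .$$
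The lower bounds hold with unlimited communication. They use a hierarchy of client populations, in which each population cancels the low-order moments of a rarer one.

## 1 Introduction

Federated bandit algorithms let clients share the cost of exploration. For a continuous arm space of near-optimality dimension $d$, Li et al. [2022] showed that the optimal per-round regret on the average objective is about $\eta=(MT)^{-1/(d+2)}$. Li, Song and Honorio [2023] then scored each client on its own objective. They assumed that the local optimal values are within $\Delta$ of the global one, and that each local gap is at most $\Delta$ plus $\omega$ times the global gap. Their algorithm `PF-PNE` controls the sum of the local regrets.

Under these assumptions, that sum differs from the global regret by at most $MT\Delta$. It says little about whether a given client is well served. Markov's inequality shows only that at most about an $\eta/\epsilon$ fraction of the clients lose $\epsilon$ per round. We ask how small this fraction can be made. The question is delicate when $\epsilon<T^{-1/2}$, because a client then has too few samples to notice its own loss.

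Other personalized models mix local and global rewards [Shi et al., 2021; Arabzadeh et al., 2024] or assume uniformly close means [Wang et al., 2021]. They also study summed regret. Blanchard and Goyal [2025] minimize the worst regret among groups that share reward distributions but have different action sets. In supervised learning, Mehta et al. [2012] consider aggregates of task risks other than the mean. Hanneke and Kpotufe [2022] and Hanneke and Xu [2026] prove limits on adaptation for many tasks with a common optimal classifier. To our knowledge, no earlier work determines the optimal distribution of regret across clients.

Our tools have precedents in statistics. Moment-matching priors go back to Lepski et al. [1999] and Cai and Low [2011]. Tian et al. [2017] estimate the moments of a population from few samples per member. Here the moments belong to random Lipschitz functions, they must be matched at several spatial scales, and the sampling is adaptive.

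**Table 1.** Worst-case performance with a common optimum ($\Delta=0$, $\omega\ge M$). The middle column assumes $\eta\le\epsilon\le r_{J+1}<T^{-1/2}$, with $r_j$ defined in (1) and $J$ any fixed integer. Constants and logarithms are omitted, including those in the threshold.

| Algorithm | Fraction with regret above $\epsilon T$ | $\ell_2$ regret for $d=1$, $M=T^2$ |
|---|---|---|
| `HOO` on each client [Bubeck et al., 2011] | no guarantee | $\le T^{2/3}$ |
| `PF-PNE` (see Proposition 4.1) | $\ge\eta/\epsilon$ | $\ge T^{1/2}$ |
| `PF-MNE` (this work) | $\le\prod_{j\le J}\min\{1,r_j/\epsilon\}$ | $\le T^{1/6}$ |
| Every algorithm (this work) | $\ge\prod_{j\le J}\min\{1,r_j/\epsilon\}$ | $\ge T^{1/6}$ |

Our contributions are the following.

- **A lower bound with infinitely many phases.** The fraction of clients that must lose $\epsilon$ per round decays like $\epsilon^{-1}$, then $\epsilon^{-2}$, then $\epsilon^{-3}$, and so on. The breakpoints accumulate at $T^{-1/2}$.
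- **Moment elimination.** `PF-MNE` eliminates nodes using successively higher moments on successively coarser layers. One run matches the lower bound in any prescribed number of phases, with $O(\log MT)$ communication rounds.
- **All $\ell_p$ rates.** We obtain the joint dependence on $M,T,\Delta,\omega$. We also show that `PF-PNE` can be polynomially suboptimal already for $p=2$.

## 2 Preliminaries

We write $\langle z_m\rangle=\frac1M\sum_{m=1}^Mz_m$. The positive constants $c,C$ may depend on the fixed quantities $d,B,C_0,J,p$ introduced below, but never on $M,T,\Delta,\omega,\epsilon$. The notation $\widetilde\Theta$ hides such constants and powers of $\log(2MT)$.

### 2.1 Problem Setting

Client $m$ has an objective $f_m:\mathcal X\to[0,1]$. In round $t\le T$ it pulls $x_{m,t}$ and receives a reward in $[0,1]$ with mean $f_m(x_{m,t})$. Rewards are independent given the arms. The clients are synchronized and communicate through a server.

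The global objective $\bar f=\langle f_m\rangle$ attains its maximum $\bar f^*$ at some $x^*$. With $f_m^*=\sup f_m$, the gaps are $g_m=f_m^*-f_m$ and $\bar g=\bar f^*-\bar f$.

### 2.2 Performance Measure

The regret of client $m$ is $R_m=\mathbb E\sum_{t\le T}g_m(x_{m,t})$. We study the number of clients whose regret exceeds a threshold, and the norms
$$\|R\|_p=\langle R_m^p\rangle^{1/p},\qquad \|R\|_\infty=\max_mR_m .$$
The criterion of Li, Song and Honorio is $M\|R\|_1$.

### 2.3 Hierarchical Partitioning

We fix a tree of nested partitions of $\mathcal X$. The root is $\mathcal X$, at depth $0$, and every node has at most $B$ children. Put $\delta_h=2^{-h}$.

### 2.4 Assumptions

We use the conditions of Li, Song and Honorio with their $\nu_1=1$ and $\rho=1/2$, phrased in terms of nodes. The first two apply to every $g\in\{g_1,\dots,g_M,\bar g\}$.

**Assumption 1 (Smoothness).** If $x,y$ share a node of depth $h$, then $g(y)\le g(x)+\max\{g(x),\delta_h\}$.

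**Assumption 2 (Near-optimality dimension).** For some $d\ge0$, $C_0\ge1$ and all $h$, at most $C_0\delta_h^{-d}$ nodes of depth $h$ meet $\{g\le6\delta_h\}$.

**Assumption 3 (Optimal values).** $|f_m^*-\bar f^*|\le\Delta$ for all $m$, where $\Delta\ge0$ is known.

**Assumption 4 (Near-optimal similarity).** $g_m\le\Delta+\omega\bar g$ for all $m$, where $\omega\ge1$.

For an integer $d\ge1$, let $\mathcal L_d(\Delta,\omega)$ consist of the instances on $[0,1]^d$ that satisfy Assumptions 3 and 4 and whose objectives are 1-Lipschitz in the sup norm. They satisfy Assumptions 1 and 2 for the dyadic partition.

**Remark 2.1.** When $\Delta=0$, Assumption 3 says that the clients share a maximizer and a maximum value. Assumption 4 then holds automatically for $\omega\ge M$.

## 3 Algorithm and Analysis

**Challenges.** Put $\sigma=T^{-1/2}$ and $\eta=(MT)^{-1/(d+2)}$. One client cannot measure a gap below $\sigma$. Many clients together can still measure the moments $\langle(g_m(x)/\sigma)^j\rangle$, by multiplying independent sample means. Doing so on the finest layer would spread the clients too thinly.

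Suppose, however, that the moment of order $j-1$ is already at most $\mu_{j-1}$ on the active set. Then active points within distance $r\ge\Delta$ of $x^*$ have $j$-th moment $O(\mu_{j-1}r/\sigma)$. A grid of mesh $r$ leaves about $Mr^d$ clients per point, so the estimation error is $(Mr^d)^{-1/2}$. Balancing the two quantities suggests the recursion
$$\mu_0=1,\qquad r_j=\max\Big\{\Delta,\ (MT\mu_{j-1}^2)^{-\frac1{d+2}}\Big\},\qquad \mu_j=\mu_{j-1}\frac{r_j}\sigma .\tag{1}$$
Thus $r_1=\max\{\Delta,\eta\}$. If $r_1\le\sigma$, then $r_1\le r_2\le\dots\le\sigma$ (Lemma A.1).

### 3.1 The `PF-MNE` Algorithm

In Personalized Federated Moment Node Elimination, the server maintains an active set $A$ and queries the clients through polls.

**Polls.** In $\mathrm{Poll}(l,S,Z)$, the server picks one point of $A$ in each depth-$l$ node that meets $A$. Let $K$ be the number of points. Each client repeats the following $S$ times independently: it draws one of the points uniformly and computes a statistic $Z\in[-1,1]$ from fresh pulls of that point. It reports only its sum for each point. The server sets $\widehat Z(x)$ to be $K/(MS)$ times the total for $x$. To *eliminate* $x$ means to remove its entire depth-$l$ node from $A$.

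**Parameters.** Let $L=\lceil C\log(2MT)\rceil$ with $C$ large, and put
$$n_h=\delta_h^{-(d+2)}/M,\qquad \sigma_h=n_h^{-1/2},\qquad H=\max\{h:n_h\le T\}.$$
Let $c_0=1$ and $c_j=20\cdot8^jc_{j-1}$. The function $\operatorname{clip}$ projects onto $[-1,1]$.

> **Algorithm 1: `PF-MNE` of order $J$**
>
> If $\Delta>T^{-1/(d+2)}$, each client runs the procedure below alone, with $M=1$ and $\Delta=0$.
>
> Set $A=\mathcal X$. In phases $h=0,\dots,H$:
>
> 1. **Means.** Run $\mathrm{Poll}(h,\lceil16LK\delta_h^{-2}/M\rceil,Z)$, where $Z$ is one reward. Eliminate $x$ if $\widehat Z(x)<\max\widehat Z-\frac32\delta_h$. Broadcast $F=\max\widehat Z+\frac54\delta_h+\Delta$. Below, $\hat u(n)$ denotes $F$ minus the mean of $\lceil n\rceil$ fresh rewards.
> 2. **Vetoes.** For every $l\ge0$ with $\delta_l\ge\max\{\Delta,\delta_h,\sigma_h\}$, run $\mathrm{Poll}(l,\lceil C_0Ln_h\delta_l^2\rceil,Z)$ with $Z=\mathbf 1\{\hat u(L\delta_l^{-2})>7\delta_l\}$. After all these polls, eliminate every $x$ with $\widehat Z(x)>0$.
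> 3. **Moments** (only if $r_1\le\sigma$ and $n_h\ge1$). For $j=1,\dots,J$ in turn, choose $l$ with $r_j\sigma_h/\sigma\le\delta_l<2r_j\sigma_h/\sigma$. Run $\mathrm{Poll}(l,\lceil C_0L\rceil,Z)$, where $Z$ is a product of $j$ independent copies of $\operatorname{clip}(\hat u(Ln_h)/(2\sigma_h))$. Eliminate $x$ if $\widehat Z(x)>14c_{j-1}\mu_j$.
>
> In a last phase $H+1$, all clients pull one fixed point of $A$.

Eliminations that would empty $A$ are skipped, and the run stops at round $T$. The algorithm does not use $\omega$. Each phase needs at most $J+2$ exchanges with the server.

### 3.2 Theoretical Analysis

**Definition 1 (Regret profile).** Let
$$\epsilon_-=\min\{\max(\Delta,\eta),\,T^{-\frac1{d+2}}\},\qquad \epsilon_+=\min\{\max(\Delta,\omega\eta),\,T^{-\frac1{d+2}}\}.$$
Set $Q_J(\epsilon)=1$ for $\epsilon<\epsilon_-$ and $Q_J(\epsilon)=0$ for $\epsilon\ge\epsilon_+$. For $\epsilon_-\le\epsilon<\epsilon_+$, set
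$$Q_J(\epsilon)=\begin{cases}\prod_{j=1}^J\min\{1,r_j/\epsilon\},&\epsilon<\sigma,\\ (\eta/\epsilon)^{d+2},&\epsilon\ge\sigma.\end{cases}$$

**Theorem 3.1 (Upper bound).** Fix $J\ge1$. Under Assumptions 1–4, `PF-MNE` of order $J$ satisfies, for all $\epsilon>0$ simultaneously,
$$\#\{m:R_m>CL^4(1+\epsilon T)\}\le M\,Q_J(\epsilon).$$

**Theorem 3.2 (Lower bound).** Fix integers $d,J\ge1$. Let $\epsilon>0$, and if $r_1<\sigma$ assume that $\epsilon\notin(r_{J+1},\sigma)$. For every algorithm, even a centralized one that knows all parameters including $\epsilon$, some instance in $\mathcal L_d(\Delta,\omega)$ with Bernoulli rewards satisfies
$$\#\{m:R_m\ge c\,\epsilon T\}\ge c\,M\,Q_J(\epsilon).$$

The excluded window shrinks as $J$ grows, since $r_{J+1}\ge\sigma M^{-1/(2J+2)}$. It has no effect on the norms.

**Corollary 3.1 (Minimax norms).** For fixed $p\in[1,\infty)$ and all $M,T,\Delta,\omega$,
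$$\inf_{\text{algorithms}}\ \sup_{\mathcal L_d(\Delta,\omega)}\|R\|_p=\widetilde\Theta\Big(1+T\sup_{\epsilon>0}\epsilon\,Q_{\lceil p\rceil}(\epsilon)^{1/p}\Big).$$
For $p=\infty$ the value is $\widetilde\Theta(1+T\epsilon_+)$. If $\Delta=0$, $\omega\ge M\ge T^{d/2}$ and $p$ is an integer, the rate is the one displayed in the abstract.

The proofs are in Appendix B.

**Remark 3.1 (The endpoints).** For $p=1$ the rate is $1+T\epsilon_-$. So Assumption 4 has no effect on the minimax average regret, although it governs the worst client. The lower bounds for $p=1$ and $p=\infty$ need only standard constructions. The new phenomenon lies between them.

**Remark 3.2 (The phases).** Let $\Delta=0$, $\omega\ge M$ and $N=M/T^{d/2}>1$. Then
$$r_j=\sigma(\eta/\sigma)^{(d/(d+2))^{j-1}},$$
and for $j\le J$ the profile equals $r_1\cdots r_j/\epsilon^j$ on $[r_j,r_{j+1}]$. Below $\sigma$ it stays above $N^{-1/2}$. At $\sigma$, where clients begin to detect their own losses, it drops to $N^{-1}$.

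**Remark 3.3 (Small differences in optimal values are amplified).** If $\eta\ll\Delta\ll\sigma$, then $r_2=\max\{\Delta,\eta(\sigma/\Delta)^{2/(d+2)}\}$. For $\omega\ge M$, the minimax $\ell_2$ regret is at least $cT\sqrt{\Delta r_2}$. This can be polynomially larger than $T\Delta$ plus the rate for $\Delta=0$. The cost of $\Delta$ is therefore not additive, as it is for $p=1$.

## 4 Examples

**Eliminating by means alone.** With $\Delta=0$, `PF-PNE` never leaves its first stage. At depth $h$, every client pulls each active node $\lceil\tau_h/M\rceil$ times in a fixed order, where $\tau_h\ge4^h$. A node is removed when its upper confidence bound for $\bar f$, plus $\delta_h$, is below the lower confidence bound of the best node. For $T\ge2$, all these bounds are valid with probability at least $1/2$ [Li, Song and Honorio, 2023, Lemma A.2].

**Proposition 4.1.** Let $T\ge2$ and $\eta\le\epsilon\le\min\{1,\omega\eta,M\eta\}$. On some instance in $\mathcal L_d(0,\omega)$, `PF-PNE` with the dyadic partition leaves at least $M\eta/\epsilon$ clients with $R_m\ge\epsilon T/8$.

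**A worked case.** Take $d=1$, $M=T^2$, $\Delta=0$ and $\omega\ge M$. The optimal average regret is polylogarithmic. Our results give the following worst-case fractions of clients above each level, up to the factors omitted in Table 1.

| Regret level | $T^{1/3}$ | $T^{4/9}$ | $T^{13/27}$ | $T^{1/2}$ | $T^{2/3}$ |
|---|---|---|---|---|---|
| Minimax fraction | $T^{-1/3}$ | $T^{-5/9}$ | $T^{-2/3}$ | $T^{-3/2}$ | $0$ |
| `PF-PNE`, at least | $T^{-1/3}$ | $T^{-4/9}$ | $T^{-13/27}$ | $T^{-1/2}$ | $T^{-2/3}$ |

The minimax $\ell_2$ and $\ell_3$ regrets are $\widetilde\Theta(T^{1/6})$ and $\widetilde\Theta(T^{7/27})$. For `PF-PNE` the worst-case values are $\Omega(T^{1/2})$ and $\Omega(T^{2/3})$.

## 5 Discussions and Conclusions

The assumptions of Li, Song and Honorio support much stronger individual guarantees than an average bound provides, and recursion (1) marks their limit. Several questions remain. Our constants deteriorate with $J$, so the profile within a factor $M^{o(1)}$ below $T^{-1/2}$ is not resolved. We have not optimized the logarithms or the message lengths. Finally, `PF-MNE` uses $\Delta$, $d$ and $C_0$, and we do not know which profiles are attainable without them.

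## References

- A. Arabzadeh, J. A. Grant, D. S. Leslie (2024). Federated $\mathcal X$-armed bandit with flexible personalisation. arXiv:2409.07251.
- M. Blanchard, V. Goyal (2025). Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.
- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári (2011). $\mathcal X$-armed bandits. *JMLR*.
- T. T. Cai, M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- S. Hanneke, S. Kpotufe (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics*.
- S. Hanneke, M. Xu (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.
- R. Kleinberg (2004). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
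- W. Li, Q. Song, J. Honorio (2023). Personalized federated $\mathcal X$-armed bandit. arXiv:2310.16323.
- W. Li, Q. Song, J. Honorio, G. Lin (2022). Federated $\mathcal X$-armed bandit. arXiv:2205.15268.
- N. A. Mehta, D. Lee, A. G. Gray (2012). Minimax multi-task learning and a generalized loss-compositional paradigm for MTL. arXiv:1209.2784.
- C. Shi, C. Shen, J. Yang (2021). Federated multi-armed bandits with personalization. *AISTATS*.
- K. Tian, W. Kong, G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- Z. Wang, C. Zhang, M. K. Singh, L. D. Riek, K. Chaudhuri (2021). Multitask bandit learning through heterogeneous feedback aggregation. *AISTATS*.

---

# Appendix

## A Notations and Useful Lemmas

### A.1 Notations

Put $N=(\sigma/\eta)^{d+2}=M\sigma^d\le M$.

In the lower bounds, each objective has the form $f=(1-G)/2$ with $0\le G\le1/2$. We code a Bernoulli reward as $y\in\{\pm1\}$, which has probability $(1-G(x)y)/2$. Replacing $G$ by $G'$ costs at most $2(G(x)-G'(x))^2$ in KL divergence per pull of $x$.

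A *policy* is a deterministic single-client rule $x_t=x_t(y_1,\dots,y_{t-1})$. For a fixed policy, let
$$\Lambda_t(G)=\prod_{i\le t}(1-G(x_i)y_i),\qquad\Lambda=\Lambda_T .$$
Then $\Lambda(G)$ is the density of the observations with respect to the uniform law on $\{\pm1\}^T$. Expectation under that uniform law is written $\mathbb E_y$. For fixed $y$, $\Lambda$ is a polynomial in the values of $G$. Its part of degree at least $k$ is written $\Lambda^{\ge k}$.

### A.2 Supporting Lemmas

**Lemma A.1 (The recursion).** If $r_1\le\sigma$, then $r_1\le r_2\le\dots\le\sigma$, $N^{-1/2}\le\mu_j\le1$, and $r_j\ge\sigma M^{-1/(2j)}$.

**Proof.** We have $N\ge1$ and $r_j/\sigma=\max\{\Delta/\sigma,(N\mu_{j-1}^2)^{-1/(d+2)}\}$. If $N\mu_{j-1}^2\ge1$, then $r_j\le\sigma$ and $N\mu_j^2\ge(N\mu_{j-1}^2)^{d/(d+2)}\ge1$. By induction $\mu_j$ is nonincreasing, so $r_j$ is nondecreasing. Finally $(r_j/\sigma)^j\ge\mu_j\ge M^{-1/2}$. $\square$

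**Lemma A.2 (Polls).** Let $0<\alpha\le1$ and $MS\ge LK/\alpha^2$. Given the history before a poll, each $\widehat Z(x)$ is within $\alpha$ of $\langle\mathbb E[Z\mid m,x]\rangle$, except with probability $2e^{-L/4}$.

**Proof.** $\widehat Z(x)$ is an unbiased average of $MS$ independent variables. Each is bounded by $K$ and has second moment at most $K$. Bernstein's inequality gives the bound $2\exp(-MS\alpha^2/(2K+4K\alpha/3))$. $\square$

**Lemma A.3 (High-order terms under adaptive sampling).** Let $E_1,\dots,E_K\subseteq\mathcal X$ be disjoint. Let $G,G_1,\dots,G_K$ take values in $[0,b]$ with $0<b\le\sigma/2$, and suppose $|G-G_i|\le\lambda b\mathbf 1_{E_i}$. Then for every policy and every $k\ge1$,
$$\sum_{i=1}^K\mathbb E_y\big(\Lambda^{\ge k}(G)-\Lambda^{\ge k}(G_i)\big)^2\le4e^3\lambda^2(b/\sigma)^{2k}.$$

**Proof.** Take a complex number $z$ with $|z|=\varrho:=\sigma/b\ge2$, and put $D_{i,t}=\Lambda_t(zG)-\Lambda_t(zG_i)$. Then
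$$D_{i,t}=D_{i,t-1}-y_tz\big[G_i(x_t)D_{i,t-1}+(G-G_i)(x_t)\Lambda_{t-1}(zG)\big].$$
The sign $y_t$ has mean zero and is independent of everything else on the right. The same fact gives $\mathbb E_y|\Lambda_t(zG)|^2\le(1+1/T)^t\le e$. Since $x_t$ lies in at most one $E_i$, the sum $V_t=\sum_i\mathbb E_y|D_{i,t}|^2$ satisfies
$$V_t\le(1+2/T)V_{t-1}+2e\lambda^2/T,\qquad V_0=0.$$
Hence $V_T\le2e^3\lambda^2$.

Write $D_{i,T}=\sum_n\alpha_{i,n}z^n$. Averaging over the circle $|z|=\varrho$ gives $\sum_{i,n}\varrho^{2n}\mathbb E_y\alpha_{i,n}^2\le2e^3\lambda^2$. By Cauchy–Schwarz,
$$\Big(\sum_{n\ge k}\alpha_{i,n}\Big)^2\le2\varrho^{-2k}\sum_n\varrho^{2n}\alpha_{i,n}^2 .$$
Sum over $i$ and take expectations. $\square$

**Lemma A.4 (From one client to many).** Let $\Pi_0$ and $\Pi_a$ be laws of $G$, where $a$ is a random index and $\Pi_a(G\equiv0)\ge1/2$. Suppose that every policy satisfies
$$\mathbb E_a\mathbb E_y\Big(\int\Lambda\,d(\Pi_a-\Pi_0)\Big)^2\le\chi .$$
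Fix any centralized algorithm. Let $P_0$ and $P_a$ be the laws of its transcript when the clients' functions are i.i.d. from $\Pi_0$ and $\Pi_a$. Then $\mathbb E_a\mathrm{KL}(P_0\|P_a)\le2M\chi$.

**Proof.** Condition on the algorithm's random seed. The likelihood ratio of a transcript is $\prod_m\ell_m^0/\ell_m^a$. Here $\ell_m^0$ and $\ell_m^a$ are $\int\Lambda\,d\Pi_0$ and $\int\Lambda\,d\Pi_a$, evaluated on the arms and rewards of client $m$.

Under $P_0$, condition also on the functions of the other clients and on the random numbers that generate their rewards. The arms of client $m$ now follow a policy, which does not depend on $a$. Its rewards have density $\ell_m^0$. Both likelihoods integrate to one and $\ell_m^a\ge1/2$, so
$$\mathbb E_y\Big[\ell_m^0\log\frac{\ell_m^0}{\ell_m^a}\Big]\le\mathbb E_y\frac{(\ell_m^0-\ell_m^a)^2}{\ell_m^a}\le2\,\mathbb E_y(\ell_m^0-\ell_m^a)^2 .$$
Average over $a$ and over the conditioning, and sum over $m$. $\square$

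## B Main Proofs

### B.1 Proof of Theorem 3.1

If $\Delta>T^{-1/(d+2)}$, then $\epsilon_-=\epsilon_+=T^{-1/(d+2)}$. Each client alone is an instance with $M=1$, $\Delta=0$, $\omega=1$ and the same $\epsilon_\pm$. So we may assume $\Delta\le T^{-1/(d+2)}$. The claim is trivial for $\epsilon<\epsilon_-$, so we may also assume $\epsilon\ge r_1$.

The steps below use polynomially many (in $MT$) concentration events. Given the earlier ones, each fails with probability at most $2e^{-L/4}$. By the choice of $L$, all of them hold with probability at least $1-1/T$. On this event we show inductively that $x^*$ stays active, and we describe the active set $A_h$ at the end of phase $h$.

**Step 1: Means.** By Lemma A.2, the estimates of $\bar f$ have error at most $\delta_h/4$. The point chosen in the node of $x^*$ has $\bar g\le\delta_h$. Its estimate is therefore at least $\bar f^*-\frac54\delta_h$, while $\max\widehat Z\le\bar f^*+\frac14\delta_h$. So that node survives.

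Every surviving polled point has $\bar g\le3\delta_h$. By Assumption 1, $\bar g\le6\delta_h$ on $A$. For the rest of the phase, Assumption 2 gives $K\le C_0\delta_l^{-d}$ at each depth $l\le h$.

Put $u_m=F-f_m$. Assumption 3 shows that $u_m-g_m$ is a constant in $[0,2\Delta+\frac32\delta_h]$. Assumption 4 gives $g_m(x^*)\le\Delta$. With Assumption 1 we obtain, whenever $\delta_l\ge\max\{\Delta,\delta_h\}$,
$$u_m(x)\le6\delta_l\quad\text{if $x$ and $x^*$ share a depth-$l$ node},\tag{2}$$
$$u_m(y)\le2u_m(x)+\delta_l\quad\text{if $x$ and $y$ share a depth-$l$ node}.\tag{3}$$

**Step 2: Vetoes.** By Hoeffding's inequality, every $\hat u(L\delta_l^{-2})$ has error at most $\delta_l$. By (2), the node of $x^*$ is not vetoed.

Suppose that at least a fraction $(\delta_h/\delta_l)^{d+2}$ of the clients have $u_m(x)>8\delta_l$ at a polled point $x$. The probability that none of them draws $x$ is at most
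$$\exp\big(-(\delta_h/\delta_l)^{d+2}MS/K\big)\le e^{-L}.$$
So $x$ is eliminated. Consequently, at every $y\in A_h$, the fraction of clients with $g_m(y)>16\delta_l$ is less than $(\delta_h/\delta_l)^{d+2}$.

Define
$$\Phi_h(s)=\sup_{y\in A_h}\langle(g_m(y)-s)_+\rangle .$$
Let $s\ge32\max\{\Delta,\delta_h,\sigma_h\}$. If $s\le1$, choose $l$ with $s/32<\delta_l\le s/16$. If $s>1$, no gap exceeds $s$. In both cases, for $y\in A_h$,
$$\langle\mathbf 1\{g_m(y)>s\}\rangle<(32\delta_h/s)^{d+2},\qquad \Phi_h(s)\le s\,(32\delta_h/s)^{d+2}.\tag{4}$$
The second bound follows by integrating the first.

**Step 3: Moments.** Put $\vartheta=T/n_h\ge1$, so that
$$\delta_h=\eta\,\vartheta^{1/(d+2)},\qquad\sigma_h=\sigma\,\vartheta^{1/2}.\tag{5}$$
The depth used for order $j$ has $\delta_l\ge r_j\vartheta^{1/2}\ge\max\{\Delta,\delta_h\}$, so (2) and (3) apply. Let $v_m=\min\{u_m/\sigma_h,1\}$. We claim that after order $j$,
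$$\langle v_m(y)^j\rangle\le c_j\mu_j\qquad\text{for all }y\in A.\tag{6}$$
This is trivial for $j=0$. Assume it for $j-1$.

We first bound the bias of clipping. For a fixed client and point, write $\hat u=\hat u(Ln_h)$ and
$$Y=\operatorname{clip}\frac{\hat u}{2\sigma_h},\qquad X=\frac{\hat u-u_m}{2\sigma_h}+\frac{v_m}2 .$$
We have $\mathbb EX=v_m/2$, $|X|\le\sqrt T$ and $\mathbb P(|X|>1)\le2e^{-2L}$. If $u_m\le\sigma_h$, then $Y=\operatorname{clip}X$. Otherwise $\operatorname{clip}X\le Y\le1=v_m$. So $\mathbb EY$ lies within $\zeta=2\sqrt Te^{-2L}$ of $[v_m/2,v_m]$. Hence $\mathbb EZ=(\mathbb EY)^j$ lies within $j\zeta\le M^{-1/2}\le\mu_j$ of $[2^{-j}v_m^j,v_m^j]$.

By (1), $K\le C_0r_j^{-d}\le C_0M\mu_j^2$. Lemma A.2 thus applies with $\alpha=\mu_j$, and
$$2^{-j}\langle v_m(x)^j\rangle-2\mu_j\le\widehat Z(x)\le\langle v_m(x)^j\rangle+2\mu_j .$$

At the point polled in the node of $x^*$, (2) gives $v_m\le12r_j/\sigma$. That point is active, so the induction hypothesis gives $\langle v_m^j\rangle\le12c_{j-1}\mu_j$. The node therefore survives.

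Any surviving polled point $x$ has $\langle v_m(x)^j\rangle\le16\cdot2^jc_{j-1}\mu_j$. For an active $y$ in its node, (3) gives $v_m(y)\le4\max\{v_m(x),r_j/\sigma\}$. Hence
$$v_m(y)^j\le4^jv_m(x)^j+4(r_j/\sigma)\,v_m(y)^{j-1}.$$
Averaging over $m$ proves (6).

**Step 4: One phase.** Suppose $1\le n_h\le T$ and put $s_h=32\epsilon\vartheta$. We claim that
$$\Phi_h(s_h)\le(1+c_J)\,s_h\,Q_J(\epsilon).\tag{7}$$
There are four cases, each using (5).

- If $\epsilon\ge\max\{\Delta,\omega\eta\}$, Assumption 4 gives $g_m\le\Delta+6\omega\delta_h\le s_h$ on $A_h$. So $\Phi_h(s_h)=0$.
- If $\epsilon\ge T^{-1/(d+2)}$, the fraction in (4) is less than $(\eta/\epsilon)^{d+2}\le1/M$. It is therefore zero, and $\Phi_h(s_h)=0$.
- If $\sigma\le\epsilon<\epsilon_+$, then (7) follows from the second bound in (4).
- If $\epsilon<\min\{\sigma,\epsilon_+\}$, let $j\le J$ be the largest index with $r_j\le\epsilon$. Then $Q_J(\epsilon)=\mu_j(\sigma/\epsilon)^j$. Since $\min\{g_m,32\sigma_h\}\le32\sigma_hv_m$,
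$$(g_m-s_h)_+\le(g_m-32\sigma_h)_++s_h\,(32\sigma_hv_m/s_h)^j .$$
By (4), the first term averages to at most $32\sigma_h/N\le s_h(\sigma/\epsilon)/N\le s_hQ_J(\epsilon)$. By (6), the second averages to at most $c_js_hQ_J(\epsilon)$.

**Step 5: Summation.** We have $H=O(L)$. The sample sizes in Algorithm 1 show that, for some $\tau\le CL^3$, phase $0$ lasts at most $\tau$ rounds and phase $h+1$ lasts at most $\tau\max\{1,n_h\}$ rounds. This includes the last phase, because $T<2^{d+2}n_H$. The bound for phase $h+1$ uses only the event $\mathcal E_h$ that all concentration events through phase $h$ hold. Define
$$X_m=\sum_{h\le H:\,n_h\ge1}\mathbf 1_{\mathcal E_h}\sum_{t\in\text{phase }h+1}(g_m(x_{m,t})-s_h)_+ .$$
Then
$$R_m\le1+(H+2)\tau(1+32\epsilon T)+\mathbb EX_m .$$

Given the history before a poll of phase $h+1$, all clients draw their arms from the same distribution on $A_h$. In the last phase they pull the same point of $A_H$. So (7) yields
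$$\langle\mathbb EX_m\rangle\le\sum_h\tau n_h(1+c_J)s_hQ_J(\epsilon)\le CL^4\epsilon T\,Q_J(\epsilon).$$
Markov's inequality over $m$ completes the proof. $\square$

### B.2 Proof of Theorem 3.2

We choose a small constant $\kappa\le1/3$, then a small constant $\beta\le1/8$, then a large constant $C_1\ge8/\kappa$. All three depend only on $d$ and $J$.

**Step 1: The elementary ranges.** These use the usual hidden-peak argument [Kleinberg, 2004]. Put $G_{s,a}(x)=\beta\min\{s,\|x-a\|_\infty\}$, with $a$ uniform in $[0,1]^d$.

(i) Let $\eta\le\epsilon\le\min\{\omega\eta,T^{-1/(d+2)}\}$. Give $G_{\epsilon,a}$ to $n=\lfloor M(\eta/\epsilon)^{d+2}\rfloor\ge1$ clients and $G_{\eta,a}$ to the rest. This instance lies in $\mathcal L_d(0,\omega)$.

Compare it with the instance in which these functions are the constants $\beta\epsilon$ and $\beta\eta$. By the chain rule, the KL divergence from the constant instance, averaged over $a$, is at most
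$$2^{d+1}\beta^2T(n\epsilon^{d+2}+M\eta^{d+2})\le2^{d+2}\beta^2.$$
Let $\phi_m$ be the fraction of client $m$'s pulls within distance $\epsilon/16$ of $a$. On the constant instance, $\mathbb E\phi_m\le1/8$. By Pinsker's inequality, $\mathbb E\phi_m\le1/4$ on the true one. Thus $\mathbb E[\phi_m\mid a]\le1/2$ with probability at least $1/2$. For some $a$, at least $n/2$ clients therefore have $R_m\ge\beta\epsilon T/64$.

(ii) Let $\epsilon\le\min\{\Delta,T^{-1/(d+2)}\}$. Give client $m$ the function $G_{\epsilon,a_m}$, with independent uniform $a_m$. All objectives take values in $[\frac12-\Delta,\frac12]$, so Assumptions 3 and 4 hold. Making only client $m$ constant costs at most $2^{d+1}\beta^2$ in average KL divergence. As in (i), on some instance $M/2$ clients have $R_m\ge\beta\epsilon T/64$.

The theorem is vacuous for $\epsilon\ge\epsilon_+$. For $\epsilon\le C_1\epsilon_-$, apply (i) or (ii) at $\epsilon_-$. For the other $\epsilon\ge\sigma$, apply (i). It remains to treat
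$$C_1r_1<\epsilon\le r_{J+1},\qquad\epsilon<\min\{\sigma,\omega\eta\}.$$
Here $M\ge N\ge C_1$ and $\omega\ge C_1$.

**Step 2: Scales.** Put $\epsilon'=\kappa\epsilon/8>r_1$. Choose $I\in\{2,\dots,J+1\}$ with $r_{I-1}<\epsilon'\le r_I$. For $k\le I$ define:

- heights $b_k=r_k$ for $k<I$, and $b_I=\epsilon'$;
- widths $w_1=\eta$, and $w_k=b_k$ for $k\ge2$;
- depths $\lambda_1=\eta/r_1$, and $\lambda_k=\mathbf 1\{b_k>\Delta\}$ for $k\ge2$;
- masses $q_k=\kappa^k\,b_1\cdots b_{k-1}/b_k^{k-1}$.

Then $\sum_kq_k\le1/2$ and $\lambda_I=1$. Also $q_I=\kappa^IQ_J(\epsilon')\ge\kappa^IQ_J(\epsilon)$. Recursion (1) gives
$$M\,w_k^d\,\big(\lambda_k\,b_1\cdots b_k/\sigma^k\big)^2\le1 .\tag{8}$$
Indeed, for $k=1$ the left side is $MT\eta^{d+2}=1$. For $k\ge2$ with $\lambda_k=1$, it is $MT\mu_{k-1}^2b_k^{d+2}$, and $\Delta<b_k\le r_k$.

Level-$k$ cells are closed cubes of side $e_k=2^{k-I-3+\lfloor\log_2w_k\rfloor}$. The *core* of a cell is the concentric cube of half its side. Level-$I$ cells tile $[0,1]^d$, and level-$(k-1)$ cells tile the cores of level-$k$ cells. The number of level-$k$ cells is
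$$K_k=2^{-d(I-k)}e_k^{-d}\ge(8/w_k)^d .$$
For a level-$k$ cell $E$, let $\psi_E(x)=\min\{1,4\operatorname{dist}(x,\mathbb R^d\setminus E)/e_k\}$. This function equals $1$ on the core and vanishes off the interior of $E$.

Let $a$ be the center of a uniformly random level-1 cell, and let $a_k$ be the level-$k$ cell containing it. Each $a_k$ is uniform on its level.

**Step 3: The priors.** Take independent uniform variables $\theta\in[2,3]$, $s_l\in[0,1/I]$ and $U_E\in[-1,1]$. The *base function of tier $k$* is
$$G=\beta b_k\Big(\theta+\sum_{l>k}s_l\sum_{E\text{ of level }l}U_E\psi_E\Big).$$
It takes values in $[\beta b_k,4\beta b_k]$, is constant on each level-$k$ cell, and has constant expectation. Its *lowered* version is
$$G'=G-\lambda_kG(a)\psi_{a_k}\ge0 .$$
Both are $C\beta$-Lipschitz, because $b_k\le w_l$ for $l>k$ and $\lambda_kb_k\le w_k$. For small $\beta$ they are 1-Lipschitz.

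Under $\Pi_0$, a client belongs to tier $k$ with probability $q_k$ and receives a base function. With the remaining probability it receives $G\equiv0$.

To define $\Pi_a$, put $\xi_l=s_lU_{a_l}$ and $V_k=(\theta,(s_l,\xi_l)_{l>k})$. The law $\nu_k$ of $V_k$ has a density and bounded support, and it depends only on $I$ and $k$. We construct polynomials $W_k$ with $\int W_k\,d\nu_k=1$ and $|W_k-1|\le1/2$ on that support.

Start with $W_I=1$. Given $W_k$ with $k\ge2$, let $\gamma=b_k/b_{k-1}\ge1$. Extend a value $v$ of $V_k$ to the coordinate space of $V_{k-1}$ in two ways:
$$v^0:\ (s_k,\xi_k)=(0,0),\qquad v^1:\ (s_k,\xi_k)=\Big(0,\,-\lambda_k\big(\theta+\textstyle\sum_{l>k}\xi_l\big)\Big).$$
On polynomials $P$ of degree at most $k-1$, define
$$\mathcal T(P)=\frac{q_k}{q_{k-1}}\int\big[P(\gamma v^0)-P(\gamma v^1)\big]W_k(v)\,d\nu_k(v).$$
This polynomial space is finite-dimensional, and $L^2(\nu_{k-1})$ is a norm on it. Since $q_k/q_{k-1}=\kappa\gamma^{-(k-1)}$, equivalence of norms gives $|\mathcal T(P)|\le C_J\kappa\|P\|_{L^2(\nu_{k-1})}$, where $C_J$ depends only on $J$.

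Let $D$ be the polynomial of degree at most $k-1$ that satisfies $\int DP\,d\nu_{k-1}=\mathcal T(P)$ for all such $P$. For small $\kappa$, equivalence of norms gives $|D|\le1/2$ on the support. Moreover $D=0$ if $\lambda_k=0$. Set $W_{k-1}=1+D$, which integrates to one because $\mathcal T(1)=0$.

Under $\Pi_a$, the tier probabilities are the same as under $\Pi_0$. A tier-$k$ client draws its variables with density $W_k(V_k)$ relative to their base law, and it receives the lowered function.

**Step 4: Cancellation.** Let $\mathbb E_k$ denote expectation under the base law of tier $k$. Then $\Pi_a-\Pi_0=\sum_{k\le I}\Sigma_k$, where
$$\int\Psi\,d\Sigma_k=q_k\mathbb E_k\big[W_k(\Psi(G')-\Psi(G))\big]+q_{k-1}\mathbb E_{k-1}\big[(W_{k-1}-1)\Psi(G)\big].\tag{9}$$
The second term is absent for $k=1$. These signed measures have two properties.

*(a) $\Sigma_k$ annihilates every polynomial $\Psi$ of degree at most $k-1$ in the values of $G$.*

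This is clear for $k=1$. For $k\ge2$, fix the variables $U_E$ of all cells other than the $a_l$. The base function of tier $k-1$ is then a linear function of $V_{k-1}$. At $\gamma v^0$ this linear function equals the base function of tier $k$, and at $\gamma v^1$ it equals the lowered one.

Compose $\Psi$ with this linear function and average over the fixed variables, which are independent of $V_{k-1}$. The result is a polynomial $P$ of degree at most $k-1$. The two terms of (9) equal $-q_{k-1}\mathcal T(P)$ and $q_{k-1}\mathcal T(P)$.

*(b) In the second term of (9), $\Psi(G)$ may be replaced by $\Psi(G)-\Psi(G'')$, where $G''$ is $G$ with $\xi_k$ set to zero.*

Let $\bar D$ be the conditional expectation of $D=W_{k-1}-1$ given all coordinates except $\xi_k$. Since $\mathbb E[\xi_k^n\mid s_k]=s_k^n\,\mathbb EU_E^n$, it is a polynomial of degree at most $k-1$. It does not involve $\xi_k$, which is the only coordinate where $v^0$ and $v^1$ differ. Hence
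$$\int\bar D^2\,d\nu_{k-1}=\int D\bar D\,d\nu_{k-1}=\mathcal T(\bar D)=0 .$$
So $\mathbb E_{k-1}[D\,\Psi(G'')]=0$ for every bounded $\Psi$.

**Step 5: Indistinguishability.** Fix a policy. By (a), $\int\Lambda\,d\Sigma_k=\int\Lambda^{\ge k}d\Sigma_k$. Expand the right side using (9) and (b), square it, and apply Jensen's inequality. We use $|W_k|\le3/2$, and $|W_{k-1}-1|\le\lambda_k/2$ for $k\ge2$.

For fixed base variables, $G$ does not depend on $a$. The functions $G'$ and $G''$ depend only on $a_k$, and they differ from $G$ only in its interior. Lemma A.3, with $b=4\beta b_k$ and with $b=4\beta b_{k-1}$, therefore gives
$$\mathbb E_a\mathbb E_y\Big(\int\Lambda\,d\Sigma_k\Big)^2\le\frac{C\beta^2\lambda_k^2}{K_k\,\sigma^{2k}}\Big[(q_kb_k^k)^2+(q_{k-1}b_{k-1}^k)^2\Big].$$
Again the second term is absent for $k=1$. Both $q_kb_k^k$ and $q_{k-1}b_{k-1}^k$ are at most $b_1\cdots b_k$. By (8), the right side is at most $C\beta^2/M$.

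Summing over $k\le I$ with the triangle inequality and applying Lemma A.4, we obtain
$$\mathbb E_a\mathrm{KL}(P_0\|P_a)\le C\beta^2.\tag{10}$$

**Step 6: The instance is admissible.** Draw $G_1,\dots,G_M$ i.i.d. from $\Pi_a$. Under $\Pi_0$ the mean function is constant. By (a), only $\Sigma_1$ changes it, and it subtracts a multiple of $\psi_{a_1}$ with coefficient at least $q_1\lambda_1\beta b_1=\kappa\beta\eta$. Thus $\mathbb E[G(x)-G(a)]\ge\kappa\beta\eta$ for $x\notin a_1$.

Each $G_m$ is a constant plus a combination of the $\psi_E$, with coefficients bounded by $4\beta\sigma$. There are at most $C\eta^{-d}$ cells, and at most $I$ of the $\psi_E$ are nonzero at any point. Note that $M\eta^2/\sigma^2=\eta^{-d}$. By Hoeffding's inequality, all client averages of these coefficients are within $\kappa\beta\eta/(4I)$ of their means, except with probability $C\eta^{-d}\exp(-c\eta^{-d})$.

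Since $M\ge C_1$ and $\eta\le M^{-1/(d+2)}$, for large $C_1$ the following event $\mathcal G$ has probability at least $31/32$:

- $\langle G_m(x)-G_m(a)\rangle\ge\kappa\beta\eta/2$ for all $x\notin a_1$;
- at least $\kappa M/2$ clients are in tier 1.

We check Assumptions 3 and 4 on $\mathcal G$. For $x\notin a_1$,
$$g_m(x)\le2\beta\epsilon'\le\omega\kappa\beta\eta/4\le\omega\bar g(x).$$
For the rest there are two cases.

If $\Delta\ge\eta$, every tier with $b_k>\Delta$ has $G=0$ on $a_1$, and the other tiers have $G\le4\beta\Delta$. So all objectives lie in $[\frac12-\Delta,\frac12]$ on $a_1$, and they never exceed $\frac12$. This gives Assumption 3, and $g_m\le\Delta$ on $a_1$.

If $\Delta<\eta$, every $\lambda_k$ equals $1$, so all objectives attain the maximum $\frac12$ at $a$. On $a_1$ only tier 1 has nonzero gaps. They lie between $\frac12\beta\eta(1-\psi_{a_1})$ and $2\beta\eta(1-\psi_{a_1})$. Hence $g_m\le(8/\kappa)\bar g\le\omega\bar g$ there.

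In both cases the instance lies in $\mathcal L_d(\Delta,\omega)$.

**Step 7: Regret of the top tier.** Let $\phi_m$ be the fraction of client $m$'s pulls in the interior of $a_I$. Under $P_0$, with $a$ independent of the transcript, $\mathbb E\phi_m\le1/K_I\le1/8$. By (10) and Pinsker's inequality, $\mathbb E\phi_m\le1/8+C\beta$ when the instance is drawn from $\Pi_a$.

Conditioning on client $m$ being in tier $I$ changes only that client's function, and by at most $4\beta\sigma$ at each point. Such a change costs at most $32\beta^2$ in KL divergence. For small $\beta$, it follows that
$$\mathbb E[\phi_m\mid m\text{ is in tier }I]\le1/4 .$$

Let $n$ be the number of tier-$I$ clients. Let $n'$ be the number of those with $\mathbb E[\phi_m\mid a,G_1,\dots,G_M]\le1/2$. Markov's inequality gives $\mathbb En'\ge Mq_I/2$.

By Lemma A.1, $Mq_I\ge\kappa^IM\mu_{I-1}\ge\kappa^I\sqrt M\ge1$ for large $C_1$. Therefore $\mathbb En^2\le2(Mq_I)^2$, and Cauchy–Schwarz gives $\mathbb E[n\mathbf 1_{\mathcal G^c}]\le Mq_I/4$. So some instance in $\mathcal G$ has
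$$n'\ge Mq_I/4\ge\kappa^IMQ_J(\epsilon)/4 .$$
A tier-$I$ client has gap at least $\beta\epsilon'$ off the interior of $a_I$. Each of these $n'$ clients thus has $R_m\ge\beta\kappa\epsilon T/16$. $\square$

### B.3 Proof of Corollary 3.1

Let $J=\lceil p\rceil$ and $\Gamma=\sup_\epsilon\epsilon\,Q_J(\epsilon)^{1/p}$.

For the upper bound, put $z_m=(R_m/(CL^4)-1)_+/T$. By Theorem 3.1, at most $M(\Gamma/\epsilon)^p$ of the $z_m$ exceed $\epsilon$. So the $i$-th largest is at most $\Gamma(M/i)^{1/p}$, and $\langle z_m^p\rangle\le\Gamma^p(1+\log M)$.

For the lower bound, suppose the excluded window is nonempty. Since $J\ge p$, the function $\epsilon^pQ_J(\epsilon)$ is nonincreasing on $[r_{J+1},\sigma)$. Removing the window therefore leaves $\Gamma$ unchanged. In all cases Theorem 3.2 gives $\|R\|_p\ge cT\Gamma$ on some instance.

For the additive constant, give all clients the objective $x\mapsto x_1$, or give all of them $x\mapsto1-x_1$. On one of these two instances, the first round costs at least $1/2$ on average.

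For $p=\infty$, apply Theorem 3.1 at $\epsilon_+$. For the lower bound, apply Step 1 of Appendix B.2 at $\epsilon_+$, using (i) if $\Delta\le\omega\eta$ and (ii) otherwise.

Finally, let $\Delta=0$, $\omega\ge M\ge T^{d/2}$ and $p$ be an integer. Then (1) gives $N\mu_j^2=N^{(d/(d+2))^j}$. For $\epsilon<\sigma$,
$$\epsilon^pQ_p(\epsilon)=\prod_{j\le p}\min\{\epsilon,r_j\},$$
whose supremum is $\sigma^p\mu_p$. On $[\sigma,T^{-1/(d+2)})$, the function $\epsilon^pQ_p(\epsilon)$ is a multiple of a power of $\epsilon$. Its endpoint values are $\sigma^p/N\le\sigma^p\mu_p$ and $T^{-p/(d+2)}/M$. Taking $p$-th roots gives the formula in the abstract. $\square$

### B.4 Proof of Proposition 4.1

Let $n=\lceil M\eta/\epsilon\rceil\le2M\eta/\epsilon$. Give $n$ clients the objective $\frac12-\frac12\min\{\epsilon,\|x-a\|_\infty\}$, and give the rest the constant $\frac12$. Since $M/n\le\omega$, the instance lies in $\mathcal L_d(0,\omega)$. The range of $\bar f$ has length at most $\eta$.

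While no node has been removed, depth $h$ takes at least $2^{h(d+2)}/M$ rounds. It can thus be completed only if $\delta_h\ge\eta$. If the confidence bounds are valid, no node is removed at such a depth. So with probability at least $1/2$, all clients follow one fixed sequence of arms that does not depend on $a$.

Consider $a=(0,\dots,0)$ and $a=(1,\dots,1)$. At every point, the two corresponding gaps of a nonconstant client sum to at least $\epsilon/2$. For one of these choices, the fixed sequence therefore costs each of the $n$ clients at least $\epsilon T/4$. Hence $R_m\ge\epsilon T/8$ for these clients. $\square$
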